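# On the Robustness and Passivity of Optimal Controllers for Relaxation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quadratic Gaussian (LQG) controllers have no guaranteed stability margins in general, and the optimal controller for a passive network need not be passive. We show that relaxation dynamics give guarantees of both kinds. Consider any stable plant whose output disturbances and sensor noises are mutually uncorrelated and, apart from white sensor noise, have completely monotone autocovariances. Then the LQG controller tolerates any gain in $[0,2]$, or $60^\circ$ of phase shift, in any one output loop. If the plant is a stable one-port relaxation system and the sensor noise is white, the controller is also passive. For relaxation systems with any number of ports, the normalised H-infinity problem with actuator and sensor disturbances is solved by another relaxation system. So is the corresponding LQG problem when the plant is stable and strictly proper. Examples show that the robustness bounds are sharp, and that passivity can be lost for RLC networks.

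## I. Introduction

This paper asks which properties an optimal controller inherits from relaxation dynamics. The relaxation systems are those with completely monotone impulse responses [1], and they can enter a feedback loop in two ways:

1. As the plant, for instance an RC network, an RL network or a thermal system.
2. As the source of the noise, for instance thermal noise in such a network, or a sum of independent Ornstein–Uhlenbeck processes.

Pates, Bergeling and Rantzer [2] showed that for a relaxation system $G$, an $\mathscr H_\infty$ problem with noise-free measurements and unit weights is solved by the gain $G(0)$. This controller is again a relaxation system, so it is passive and hence robust. With noisy sensors, optimal controllers are usually dynamic, and the general theory promises neither property. The margins of optimal state feedback [3], [4] disappear in LQG control, as Doyle showed [5]. They can be recovered asymptotically for minimum phase plants by altering the noise model [6]. Passive LQG controllers can be obtained by tying the weights to a storage function of the plant [7], [8]. For reciprocal networks it is known that one Riccati equation suffices [9], [10], and explicit solutions are available in the lossless case [10], [11].

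Our main contribution is to show that robustness and passivity persist in the standard problems with noisy sensors. Call a noise a *relaxation process* if its autocovariance is completely monotone, up to a white component. We prove three results.

First, let $G$ be any stable plant, with any delays, resonances and right half plane zeros. If the output disturbances and sensor noises are mutually uncorrelated relaxation processes, then for every $\alpha>0$ the controller $K$ that minimises
$$\mathbb E\left[y^Ty+\alpha^2u^Tu\right]$$
satisfies
$$\left\|GK(I+GK)^{-1}e_k\right\|_\infty<1$$
for every output $k$.

Second, if in addition $G$ is a one-port relaxation system and the sensor noise is white, then $K$ is passive.

Third, let $G$ be a multiport relaxation system, disturbed at its actuators and sensors with weights that match those in the cost. Then the $\mathscr H_\infty$ problem is solved by a relaxation system, and so is the LQG problem if $G$ is stable and strictly proper. In these problems no active controller improves on the best network of resistors, inductors and transformers.

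For a scalar loop with a single step disturbance and no sensor noise, a bound of the first kind is implicit in internal model control [12]. Our proofs use Wiener–Hopf design [13], the formulae of Glover and McFarlane [14], and the known fact that completely monotone autocovariances have completely monotone spectral factors [15], [16]. The results are stated and proved in Section III. Section IV applies them to a thermal network and shows what can happen when the hypotheses are removed.

## Notation

$\mathscr H_\infty$ and $\mathscr H_2$ are the Hardy spaces of the open right half plane $\mathbb C_+$, and $P_+$ is the orthogonal projection of $\mathscr L_2(j\mathbb R)$ onto $\mathscr H_2$. Transfer functions are real, meaning that they take real values for real $s$. A transfer function is *stable* if it lies in $\mathscr H_\infty$, and it need not be rational. A stable scalar $K$ is *passive* if $\operatorname{Re}K\ge0$ on $\mathbb C_+$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $M^*$ for the conjugate transpose, and $e_k$ for the $k$th unit vector. The symbols $\succeq$ and $\succ$ denote the usual ordering of symmetric matrices.

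## II. Preliminaries

A matrix function $W$ is *completely monotone* if $(-1)^kW^{(k)}(t)\succeq0$ for all $t>0$ and $k\ge0$.

**Definition 1.** A proper rational $G$ is a *relaxation system* if its impulse response is $D\delta(t)+W(t)$, with $D\succeq0$ and $W$ completely monotone.

The following description is due to Willems [1].

**Theorem 1.** $G$ is a relaxation system if and only if
$$G(s)=B^T(sI+A)^{-1}B+D\tag{1}$$
for some $A\succeq0$ and $D\succeq0$, with $(A,B)$ controllable.

The stable scalar relaxation systems are therefore the functions
$$G(s)=D+\sum_i\frac{r_i}{s+a_i},\qquad D\ge0,\quad r_i,a_i>0,\tag{2}$$
with distinct $a_i$. We will use the classical test for this form.

> **(R)** A proper real rational function has the form (2) if and only if it is finite and nonnegative on $[0,\infty)$ and has nonpositive imaginary part for $\operatorname{Im}s>0$.

The corresponding notion for noise is as follows.

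**Definition 2.** A scalar zero-mean stationary process is a *relaxation process* if its autocovariance is $\sigma^2\delta(t)+W(|t|)$, where $\sigma\geq 0$ and $W$ is bounded, completely monotone and tends to zero.

By Bernstein's theorem [17], this means that the spectral density is $\sigma^2+\Phi_\mu$, where
$$\Phi_\mu(\omega)=\int\frac{2\lambda}{\omega^2+\lambda^2}\,d\mu(\lambda)\tag{3}$$
and $\mu$ is a finite positive measure on $(0,\infty)$. White noise filtered through (2) is of this type, because expanding $G(s)G(-s)$ in partial fractions gives
$$|G(j\omega)|^2=D^2+\sum_i\frac{2a_i\,r_iG(a_i)}{\omega^2+a_i^2}.\tag{4}$$

**Example 1.** Consider an RC or thermal network, written in coordinates where the stored energy is $\frac12x^Tx$:
$$\dot x=-Ax+Bu+w,\qquad y=c^Tx,\qquad A\succ0.\tag{5}$$
Let $w$ be white noise whose intensity $V$ commutes with $A$. The choice $V=I$ is the stochastic counterpart of the disturbance class in [2], and $V\propto A$ is thermal noise. The part of $y$ caused by $w$ has autocovariance
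$$\tfrac12c^TVA^{-1}e^{-A|t|}c,$$
so it is a relaxation process. No relation between $B$ and $c$ is needed.

## III. Results

We study one stochastic and one worst-case problem. The first concerns the loop
$$y=Gu+d,\qquad u=-K(y+n),\tag{6}$$
where $G$ is stable, with $m$ inputs and $p$ outputs. The disturbance $d$ and sensor noise $n$ are uncorrelated stationary processes with spectral densities $\Phi_d$ and $\Phi_n$, and $d$ has finite variance. Put
$$Q=K(I+GK)^{-1},\qquad T=GQ,$$
so that $T$ is the complementary sensitivity. Since $G$ is stable, $K$ is internally stabilising exactly when $Q$ is stable.

**Problem 1.** Let $\alpha>0$. Minimise $\mathbb E[y^Ty+\alpha^2u^Tu]$, that is
$$\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\left[(I-T)\Phi_d(I-T)^*+T\Phi_nT^*+\alpha^2Q(\Phi_d+\Phi_n)Q^*\right]d\omega,\tag{7}$$
over stable $Q$. The controller is $K=Q(I-T)^{-1}$.

For rational data and Gaussian noise, with a white component in every sensor, this is the usual LQG problem.

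The second problem concerns a proper rational $G$, not necessarily stable, in the loop
$$y=G(u+w_1)+w_2,\qquad u=-Ky.\tag{8}$$

**Problem 2.** Let $\alpha>0$. Minimise
$$\sup\left\{\int_0^\infty|y|^2+\alpha^2|u|^2\,dt\;:\;\int_0^\infty\alpha^2|w_1|^2+|w_2|^2\,dt\le1\right\}$$
subject to (8), over proper rational internally stabilising $K$.

This is the normalised coprime factor problem that underlies $\mathscr H_\infty$ loop shaping [14].

The first theorem assumes nothing about the plant except stability.

**Theorem 2.** Let $G$ be stable. Suppose that $d_1,\dots,d_p,n_1,\dots,n_p$ are mutually uncorrelated relaxation processes, and that no $d_k+n_k$ is zero. Put
$$\rho=\frac{\|G\|_\infty^2}{\alpha^2+\|G\|_\infty^2}<1 .$$
Then Problem 1 has a unique solution, and for this solution:

1. $\|Te_k\|_\infty\le\rho$ for every $k$. Consequently $\|T\|_\infty\le\rho\sqrt p$.
2. $\|T\|_\infty\le\rho\sqrt2$ if $\Phi_d$ and $\Phi_n$ are scalar functions times the identity.

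To read off the margins, multiply output $k$ of the plant by $1+\Delta$. The perturbation $\Delta$ is then in feedback with $T_{kk}$. By the small gain theorem, the loop stays stable for every causal $\Delta$ with $\mathscr L_2$ gain at most one, linear or not. This covers all gains in $[0,2]$, including loss of the sensor, and phase shifts of up to $60^\circ$. Simultaneous perturbations of all outputs are tolerated up to gain $1/\sqrt p$, or $1/\sqrt2$ in case 2).

**Remark 1.** If $p=1$ then $\|T\|_\infty<1$, so the optimal controller is itself stable. For $p>1$, the inverse in $K=Q(I-T)^{-1}$ is well posed if $G$ is strictly proper or every sensor has some white noise. In these cases formula (12) below gives $T(s)\to0$ as $\operatorname{Re}s\to\infty$.

When the plant is also of relaxation type, more is true.

**Theorem 3.** In Theorem 2, suppose that $G$ is a stable scalar relaxation system and that $n$ is white or zero. Then the optimal controller is stable and passive.

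The last theorem treats any number of ports.

**Theorem 4.** Let $G$ be a non-constant $m\times m$ relaxation system.

1. Problem 2 is solved by a stable relaxation system $K$. If $G$ is stable, this controller satisfies
$$G(\infty)\preceq\alpha^2K(s)\preceq G(0)\quad\text{for all }s\ge0.$$
2. Suppose that $G$ is stable and strictly proper, and that $d=\beta Gw$ with $\beta>0$, where $w$ and $n$ are uncorrelated white noises of intensity $I$. Then the controller that solves Problem 1 is stable. It is a relaxation system if $\alpha\beta=1$ or if $m=1$.

The controllers in 1), and in 2) when $\alpha\beta=1$, come from a single formula. Replacing $(G,K,\beta)$ by $(G/\alpha,\alpha K,\alpha\beta)$ reduces both problems to $\alpha=1$. In that case, with the realisation (1), put
$$R=B(I+D^2)^{-1}B^T,\qquad\bar A=A+BD(I+D^2)^{-1}B^T.$$
Let $X\succ0$ be the solution of
$$\bar AX+X\bar A+XRX=R\tag{9}$$
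for which $-(\bar A+RX)$ is Hurwitz, and put $N=(I+X^2)(\bar A+RX)$. Define
$$K_\gamma(s)=D+B^TX\left(sE_\gamma+(1-\gamma^{-2})N+XAX\right)^{-1}XB,\qquad E_\gamma=I-\gamma^{-2}(I+X^2).\tag{10}$$
Problem 2 is solved by taking $\gamma=\gamma_0:=(1+\|X\|^2)^{1/2}$, and Problem 1 with $\beta=1$ by taking $\gamma=\infty$.

A first order example shows what the theorems say.

**Example 2.** Let $\alpha=1$ and $G=1/(s+a)$ with $a>0$, the impedance of a resistor and a capacitor in parallel. Put $b=\sqrt{a^2+1}$. Then $X=b-a$, and (10) gives
$$K_{\gamma_0}=X,\qquad K_\infty=\frac{X^2}{s+a+2X}.$$
These are the admittances of a resistor, and of a resistor in series with an inductor. Both are smaller than the gain $G(0)=1/a$ from [2].

Now add a delay, so that $G=e^{-s\tau}/(s+a)$ is no longer passive. If $d$ has autocovariance $e^{-\lambda|t|}$ and $n=0$, the proof below gives
$$T(s)=\frac{e^{-s\tau}}{s+b}\cdot\frac{e^{-\lambda\tau}}{\lambda+b}.$$
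Hence $\|T\|_\infty\le b^{-2}=\rho$ for all $\tau$ and $\lambda$.

*Proof of Theorem 2.* There are two stages. The first writes the optimal $T$ as a contraction multiplied by a weighted average of real contractions. The weights are complex, and the second stage shows that they all lie in one quadrant, which is enough to bound the average. The lemmas are in the Appendix.

*Stage 1:* The function $\alpha^2I+G^*G$ is bounded and uniformly positive on the imaginary axis. By the spectral factorisation theorem [18] there is a $\Lambda$ with $\Lambda,\Lambda^{-1}\in\mathscr H_\infty$ and
$$\Lambda^*\Lambda=\alpha^2I+G^*G.\tag{11}$$
Requiring $\Lambda(1)\succ0$ makes it unique, and therefore real. Put $H=G\Lambda^{-1}$. Since $HH^*=G(\alpha^2I+G^*G)^{-1}G^*$ on the axis, $\|H\|_\infty^2=\rho$.

Write the spectral densities of $d_k$ and $d_k+n_k$ as $\Phi_{\mu_k}$ and $\sigma_k^2+\Phi_{\bar\mu_k}$. Because $n_k$ is a relaxation process, $d\mu_k=\theta_k\,d\bar\mu_k$ with $0\le\theta_k\le1$. By Lemma 3, the outer spectral factor of $d_k+n_k$ is
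$$\Omega_k(s)=\kappa_k+\int\frac{d\nu_k(\lambda)}{s+\lambda},\qquad\kappa_k\ge0,\quad d\nu_k(\lambda)=\frac{d\bar\mu_k(\lambda)}{\Omega_k(\lambda)}.$$
Let $\Omega=\operatorname{diag}(\Omega_k)$. By Lemma 1, the unique solution of Problem 1 is given by
$$Q=\Lambda^{-1}F,\qquad T=HF,\qquad F=Z\Omega^{-1},\qquad Z=P_+\left[H^*\Phi_d\Omega^{-*}\right],\tag{12}$$
provided that $F$ is bounded on $\mathbb C_+$. Applying Lemma 2 with $g=H^Te_k/\Omega_k$ gives
$$Z(s)e_k=\int\frac{\eta_k(\lambda)}{s+\lambda}\,d\nu_k(\lambda),\qquad\eta_k(\lambda)=\theta_k(\lambda)H(\lambda)^Te_k.\tag{13}$$
The vectors $\eta_k(\lambda)$ are real, and $|\eta_k(\lambda)|^2\le\rho$.

*Stage 2:* Fix $s\in\mathbb C_+$ and put $z(\lambda)=1/(s+\lambda)$. Give $\nu_k$ an additional mass $\kappa_k$ at $\lambda=\infty$, and set $z(\infty)=1$ and $\eta_k(\infty)=0$. Then
$$\Omega_k(s)=\int z\,d\nu_k,\qquad Z(s)e_k=\int\eta_k\,z\,d\nu_k.$$
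All the numbers $z(\lambda)$ lie in a single closed quadrant. Hence $\operatorname{Re}\big(z(\lambda)\overline{z(\lambda')}\big)\ge0$ for all $\lambda,\lambda'$. Since $\eta_k$ is real,
$$
\begin{aligned}
|Z(s)e_k|^2&=\iint\eta_k(\lambda)^T\eta_k(\lambda')\operatorname{Re}\big(z(\lambda)\overline{z(\lambda')}\big)\,d\nu_k(\lambda)\,d\nu_k(\lambda')\\
&\le\rho\iint\operatorname{Re}\big(z(\lambda)\overline{z(\lambda')}\big)\,d\nu_k(\lambda)\,d\nu_k(\lambda')=\rho\,|\Omega_k(s)|^2.
\end{aligned}
$$
Thus $|F(s)e_k|\le\sqrt\rho$ on $\mathbb C_+$. This justifies (12) and gives $\|Te_k\|_\infty\le\rho$. Bounding the spectral norm by the Frobenius norm completes the proof of 1).

In case 2), the quantities $\Omega_k$, $\nu_k$ and $\theta_k$ do not depend on $k$, so (13) gives
$$\|Z(s)\|\le\sqrt\rho\int|z|\,d\nu_1.$$
Let $e^{j\phi}$ bisect the quadrant. Then $|z|\le\sqrt2\operatorname{Re}(e^{-j\phi}z)$, and therefore $\int|z|\,d\nu_1\le\sqrt2\,|\Omega_1(s)|$. It follows that $\|F\|_\infty\le\sqrt{2\rho}$ and $\|T\|_\infty\le\rho\sqrt2$. ∎

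*Proof of Theorem 3.* Stability was noted in Remark 1. If $G$ or $d$ is zero then $K=0$, so assume that neither is. We first show that $\Lambda$ and $H$ are relaxation systems, and then compare phases.

*Stage 1:* By (4), $|G(j\omega)|^2=g(\omega^2)$ for a function $g$ of the form (2). The function $\alpha^2+g$ has this form too, and by (R) so does $g/(\alpha^2+g)$. Hence $|\Lambda|^2$ and $|H|^2$ are spectral densities of relaxation processes. Both $\Lambda$ and $H$ are stable, rational, positive on $(0,\infty)$ and free of zeros in $\mathbb C_+$, so they are the outer factors of these densities. By Lemma 3 they have the form (2). In particular $H$ is non-increasing on $(0,\infty)$, with $0<H<1$ there.

*Stage 2:* Here $\theta_1=1$, so (12) and (13) give
$$\frac1K=\frac\Lambda F-G,\qquad F=\frac Z\Omega,\qquad Z(s)=\int\frac{H(\lambda)}{s+\lambda}\,d\nu(\lambda).\tag{14}$$
Fix $s\in\mathbb C_+$ with $\operatorname{Im}s>0$. The values of $G$, $\Lambda$, $H$, $Z$ and $\Omega-Z$ at $s$ all have arguments in $(-\pi/2,0]$. Therefore
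$$\operatorname{Re}\frac1F=1+\operatorname{Re}\frac{\Omega-Z}{Z}\ge1.$$
Lemma 4 shows that $\operatorname{Im}(1/F)\ge0$. Consequently
$$\operatorname{Re}\frac\Lambda F=\operatorname{Re}\Lambda\,\operatorname{Re}\frac1F-\operatorname{Im}\Lambda\,\operatorname{Im}\frac1F\ge\operatorname{Re}\Lambda.$$
On the other hand $G=H\Lambda$, so $|G|<|\Lambda|$ and $-\pi/2<\arg G\le\arg\Lambda\le0$. Thus $\operatorname{Re}G<\operatorname{Re}\Lambda$, and (14) gives $\operatorname{Re}K(s)>0$. By symmetry and continuity, $\operatorname{Re}K\ge0$ throughout $\mathbb C_+$. ∎

*Proof of Theorem 4.* Take $\alpha=1$. The multiport statements rest on an identity for the Riccati equation (9), which we establish first. The case $m=1$ is treated last.

*Stage 1:* By (9), $X^2(\bar A+RX)=X(R-\bar AX)$. Therefore
$$N=\bar A+RX+XR-X\bar AX,\tag{15}$$
which is symmetric. The symmetric matrix $(I+X^2)^{-1/2}N(I+X^2)^{-1/2}$ is similar to $\bar A+RX$, whose eigenvalues have positive real parts. Hence $N\succ0$. Since $\bar A\succeq0$, we also obtain
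$$\bar A+RX+XR=N+X\bar AX\succ0.\tag{16}$$

*Stage 2:* Apply Lemma 5 with $A_0=-A$ and $C=B^T$. Both of its Riccati equations become (9). So $Y=X$, and the optimal value of Problem 2 is $\gamma_0^2$. In the notation of that lemma,
$$-A_0+BL=\bar A+RX,\qquad YC^T(C-DL)=XR-X(\bar A-A)X.$$
By (15), the matrix inverted in (19) is
$$sE_\gamma+(\bar A+RX)-\gamma^{-2}N+XR-X\bar AX+XAX=sE_\gamma+M_\gamma,$$
where $M_\gamma=(1-\gamma^{-2})N+XAX$. Thus for $\gamma>\gamma_0$ the controller (10) is stabilising, with cost at most $\gamma^2$.

Since $\gamma_0>1$, we have $E_\gamma\succeq0$ and $M_\gamma\succ0$ for all $\gamma\ge\gamma_0$. Diagonalising these two matrices by a common congruence gives
$$K_\gamma(s)=D+\sum_i\frac{b_ib_i^T}{1+\tau_is},\qquad\tau_i\ge0.$$
This is a stable relaxation system. If $A\succ0$ and $s\ge0$, then $sE_\gamma+M_\gamma\succeq XAX\succ0$, so
$$D\preceq K_\gamma(s)\preceq D+B^TA^{-1}B=G(0).$$

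It remains to check that $K_{\gamma_0}$ is stabilising and optimal. For $\gamma>\gamma_0$ and $s\in\mathbb C_+$,
$$\left\|\begin{bmatrix}I\\-K_\gamma(s)\end{bmatrix}\big(I+G(s)K_\gamma(s)\big)^{-1}\begin{bmatrix}G(s)&I\end{bmatrix}\right\|\le\gamma.\tag{17}$$
For $s\in(0,\infty]$ the matrices $G(s)$ and $K_{\gamma_0}(s)$ are positive semi-definite, so $I+GK_{\gamma_0}$ is invertible there. Being rational, it is invertible at all but finitely many points of $\mathbb C_+$. At the points where it is invertible, let $\gamma\downarrow\gamma_0$ in (17). The closed loop transfer matrix for $K_{\gamma_0}$ is then rational and bounded by $\gamma_0$ outside a finite subset of $\mathbb C_+$. It is therefore stable, with norm at most $\gamma_0$. This proves 1).

*Stage 3:* In 2) we have $D=0$, so $\bar A=A$ and $R=BB^T$. The optimal controller is given by the standard LQG formula [19],
$$K=B^TX(sI+A_K)^{-1}YB,\qquad A_K=A+RX+YR,$$
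where $Y$ is the stabilising solution of $AY+YA+YRY=\beta^2R$. The matrix $Y/\beta$ is the stabilising solution of (9) with $\beta R$ in place of $R$. Using (16) for both equations,
$$A_K+A_K^T=(A+RX+XR)+(A+RY+YR)\succ0.$$
Hence $K$ is stable. If $\beta=1$ then $Y=X$ and $A_K\succ0$, so $K=K_\infty$ is a relaxation system.

*Stage 4:* Let $m=1$, with $\beta$ arbitrary, and write $G$ as in (2). By (4), $d$ is a relaxation process, so (14) applies, and $\nu$ has its atoms at the $a_i$. Moreover $\Omega$ is rational, with $\Omega(\infty)=1$ and
$$\Omega(s)\Omega(-s)=1+\beta^2G(s)G(-s).\tag{18}$$
By Lemma 4, $F=\sum_lf_l/(s+q_l)$ with $f_l,q_l>0$. Comparing the residues of $Z$ and $\Omega$ gives $F(-a_i)=H(a_i)$. The points $-q_l$ are therefore distinct from the $-a_i$, and are zeros of $\Omega$. By (18),
$$-G(-q_l)=\frac1{\beta^2G(q_l)}.$$
By (4) and Lemma 3, $\Lambda=1+\sum_ir_iH(a_i)/(s+a_i)$. The poles at $-a_i$ thus cancel in $\Xi=\Lambda-GF$, leaving
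$$\Xi(s)=1+\sum_l\frac{\xi_l}{s+q_l},\qquad\xi_l=\frac{f_l}{\beta^2G(q_l)}>0.$$
Finally,
$$K=\frac F\Xi=\frac1{\Xi(s)}\sum_l\beta^2G(q_l)\frac{\xi_l}{s+q_l}.$$
Since $G$ is decreasing on $(0,\infty)$, a second application of Lemma 4 shows that $K$ is a relaxation system. ∎

## IV. Examples

### A. A Thermal Network with Remote Actuators

Return to the network (5), with the noise from Example 1. Suppose that $y$ is a temperature to be regulated. The sensor noise may contain both white noise and a drift modelled as a relaxation process. The heaters may be anywhere in the network, and may act through any stable dynamics $P$, including transport delays. Then
$$G(s)=c^T(sI+A)^{-1}BP(s).$$
This plant is in general neither passive nor minimum phase. Theorem 2 still applies, with $p=1$. For every network size, heater placement and weight $\alpha$, the LQG controller is stable, and it tolerates any gain in $[0,2]$ or a $60^\circ$ phase shift at the sensor.

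If there is a single collocated actuator ($B=c$ and $P=1$) and the sensor noise is white, Theorem 3 shows that the controller is passive. This case is the one-port LQG counterpart of the first problem in [2], with a noisy sensor.

### B. The Constants in Theorem 2 Are Sharp

Take $n=0$, and let $G$ be square and all-pass. Then $\rho=1/(1+\alpha^2)$ and $H=\sqrt\rho\,G$. The choice $G=1$ gives $T=\rho$, so the bound on the columns of $T$ is attained.

For the other two bounds we use the all-pass factors
$$U(s;v,a)=I-\frac{2s}{s+a}vv^T,\qquad|v|=1.$$
Such a factor is close to $I$ for $0<s\ll a$, and close to a reflection for $s\gg a$.

Let $d_k$ have autocovariance $e^{-\lambda_k|t|}$, so that $Fe_k=H(\lambda_k)^Te_k$. Put $G=U_{p-1}\cdots U_1$, where $U_k$ has $v=(e_k-e_{k+1})/\sqrt2$ and $a=a_k$. Choose
$$\lambda_1\ll a_1\ll\lambda_2\ll\dots\ll a_{p-1}\ll\lambda_p.$$
As these scales separate, $G(\lambda_k)^Te_k\to e_1$ for every $k$. Hence $\|T\|_\infty\to\rho\sqrt p$.

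Now let $p=2$, and give both disturbances the spectral factor $1/(s+\epsilon)+1/(1+\epsilon s)$. Put $G=U(s;v_1,1)U(s;v_2,1)$, with $v_1$ and $v_2$ at an angle of $45^\circ$. Then $G(0)=I$, and $G(\infty)$ is a rotation by $90^\circ$. As $\epsilon\to0$,
$$F(j)\to\tfrac12\sqrt\rho\left((1-j)I+(1+j)G(\infty)^T\right).$$
The limit has an eigenvalue of modulus $\sqrt{2\rho}$, so $\|T\|_\infty\to\rho\sqrt2$.

### C. Removing the Hypotheses

*Noise from two lags in series.* It is not enough for the noise model to have real poles. Let $G=(1-s)/(1+s)$, $\Phi_d=(1+\omega^2)^{-2}$ and $\Phi_n=\sigma^2>0$. Then $\Omega=\chi(s)/(s+1)^2$, where
$$\chi(s)=\sigma s^2+\chi_1s+\sqrt{1+\sigma^2},\qquad\chi_1=\left(2\sigma^2+2\sigma\sqrt{1+\sigma^2}\right)^{1/2}.$$
Lemma 1 gives
$$T(s)=\frac{\rho\,(1-s)}{2\chi(1)\chi(s)}.$$
If the plant gain is multiplied by $1+\Delta$, then $1+\Delta T$ has a zero in $\mathbb C_+$ as soon as $\Delta>2\chi(1)\chi_1/\rho$. This threshold tends to zero with $\sigma$. The gain margin therefore vanishes, as in [5], even though the plant is stable.

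*Correlated channels.* Let $G=\frac{1-s}{1+s}I$ and $n=0$. Put $d_1=\zeta_1+\zeta_2$ and $d_2=\zeta_1+(1+\epsilon)\zeta_2$, where $\zeta_1$ and $\zeta_2$ are uncorrelated, with spectral factors $1/(s+1)$ and $1/(s+3)$. Each $d_k$ is a relaxation process. Lemma 1 gives
$$T=\rho\,\frac{1-s}{1+s}\,M\begin{bmatrix}0&0\\0&-\frac12\end{bmatrix}M^{-1},\qquad M=\begin{bmatrix}1&1\\1&1+\epsilon\end{bmatrix}.$$
Hence $\|T_{11}\|_\infty=\rho/(2\epsilon)$, which is unbounded as $\epsilon\downarrow0$.

*Two kinds of energy storage.* Passivity and reciprocity of the plant are not enough for Theorem 4. The impedance
$$G(s)=\frac{4(s+4)}{s^2+4s+63}$$
is that of a capacitor in parallel with a series RL branch. Take the noise from Theorem 4, with $\alpha=\beta=1$. The regulator and the filter then both have characteristic polynomial $s^2+6s+65$. These closed loop poles determine the LQG controller, which is
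$$K(s)=\frac{6s-14}{7s^2+56s+473}.$$
Since $K(0)<0$ and the optimum is unique, no passive controller is optimal.

## V. Conclusions

Relaxation dynamics constrain optimal controllers through both the noise and the plant. Mutually uncorrelated relaxation noise gives LQG control guaranteed output margins on every stable plant, with sharp constants that do not depend on the order of the model. If the plant is also a one-port relaxation system and the sensor noise is white, the controller is passive. For multiport relaxation systems, the normalised $\mathscr H_\infty$ problem is solved by a relaxation system, as is the matching LQG problem in the stable, strictly proper case.

The hypotheses are sufficient, and we do not claim that they are necessary. In particular, we have not determined the LQG margins of multiport relaxation systems driven by the state noise of Example 1, for which the output disturbances are generally correlated.

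## References

[1] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Rational Mech. Anal.*, vol. 45, pp. 352–393, 1972.

[2] R. Pates, C. Bergeling and A. Rantzer, "On the optimal control of relaxation systems," *Proc. IEEE Conf. Decision and Control*, pp. 6068–6073, 2019.

[3] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, pp. 51–60, 1964.

[4] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Automat. Control*, vol. 22, pp. 173–179, 1977.

[5] J. C. Doyle, "Guaranteed margins for LQG regulators," *IEEE Trans. Automat. Control*, vol. 23, pp. 756–757, 1978.

[6] J. C. Doyle and G. Stein, "Robustness with observers," *IEEE Trans. Automat. Control*, vol. 24, pp. 607–611, 1979.

[7] R. Lozano-Leal and S. M. Joshi, "On the design of the dissipative LQG-type controllers," *Proc. IEEE Conf. Decision and Control*, 1988.

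[8] T. Breiten, R. Morandin and P. Schulze, "Error bounds for port-Hamiltonian model and controller reduction based on system balancing," arXiv:2012.15266.

[9] P. Opdenacker and E. A. Jonckheere, "LQG balancing and reduced LQG compensation of symmetric passive systems," *Int. J. Control*, vol. 41, 1985.

[10] R. Pates, "Passive and reciprocal networks: From simple models to simple optimal controllers," arXiv:2201.12228.

[11] M. Bucolo, A. Buscarino, L. Fortuna and M. Frasca, "LQG control of linear lossless positive-real systems: The continuous-time and discrete-time cases," *Int. J. Dynamics and Control*, vol. 10, pp. 1075–1083, 2022.

[12] M. Morari and E. Zafiriou, *Robust Process Control*. Prentice Hall, 1989.

[13] D. C. Youla, H. A. Jabr and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II: The multivariable case," *IEEE Trans. Automat. Control*, vol. 21, pp. 319–338, 1976.

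[14] K. Glover and D. McFarlane, "Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty," *IEEE Trans. Automat. Control*, vol. 34, pp. 821–830, 1989.

[15] L. C. G. Rogers, "Wiener–Hopf factorization of diffusions and Lévy processes," *Proc. London Math. Soc.*, vol. 47, pp. 177–191, 1983.

[16] Y. Okabe, "On KMO-Langevin equations for stationary Gaussian processes with T-positivity," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 33, 1986.

[17] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941.

[18] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[19] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

## Appendix

The first lemma is the Wiener–Hopf solution [13], in the generality needed here.

**Lemma 1.** Let $\Lambda$ be as in (11), and put $H=G\Lambda^{-1}$. Suppose that $\Phi_d+\Phi_n=\Omega\Omega^*$ on the imaginary axis, where $\Omega/(1+s)\in\mathscr H_2$ and $\det\Omega\not\equiv0$. Put $Z=P_+[H^*\Phi_d\Omega^{-*}]$. If $F=Z\Omega^{-1}$ is stable, then $Q=\Lambda^{-1}F$ is the unique solution of Problem 1, and $T=HF$.

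*Proof.* Let $\Psi=H^*\Phi_d\Omega^{-*}$. Then
$$|\Psi|^2\le\operatorname{tr}\left[\Phi_d(\Phi_d+\Phi_n)^{-1}\Phi_d\right]\le\operatorname{tr}\Phi_d,$$
so $\Psi\in\mathscr L_2$. Completing the square, the integrand in (7) equals
$$\operatorname{tr}\Phi_d-|\Psi|^2+|\Lambda Q\Omega-\Psi|^2.$$
The cost is thus finite exactly when $\Lambda Q\Omega\in\mathscr L_2$. In that case $\Lambda Q\Omega\in\mathscr H_2$, because $\Lambda Q\Omega/(1+s)\in\mathscr H_2$. By orthogonality, the cost is a constant plus the squared $\mathscr H_2$ distance from $\Lambda Q\Omega$ to $Z$. ∎

**Lemma 2.** Let $\Phi_\mu$ be as in (3). Suppose that $g/(1+s)\in\mathscr H_\infty$, and that $f(j\omega)=g(-j\omega)\Phi_\mu(\omega)$ lies in $\mathscr L_2$. Then
$$(P_+f)(s)=\int\frac{g(\lambda)}{s+\lambda}\,d\mu(\lambda),\qquad s\in\mathbb C_+.$$

*Proof.* By the Cauchy formula for $P_+$, the substitution $\omega\mapsto-\omega$ and Fubini's theorem,
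$$(P_+f)(s)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{f(j\omega)}{s-j\omega}\,d\omega=\int\left(\frac1\pi\int_{-\infty}^{\infty}\frac{\lambda}{\omega^2+\lambda^2}\,\frac{g(j\omega)}{s+j\omega}\,d\omega\right)d\mu(\lambda).$$
The function $z\mapsto g(z)/(s+z)$ is bounded and analytic on $\mathbb C_+$. The inner integral is its Poisson integral at $\lambda$, and so equals $g(\lambda)/(s+\lambda)$. ∎

The next lemma is known (see [15], [16]). We include a proof for completeness.

**Lemma 3.** If $\Phi=\sigma^2+\Phi_\mu$ is not zero, there is a real outer function $\Omega$, positive on $(0,\infty)$, with $|\Omega(j\omega)|^2=\Phi(\omega)$. It satisfies $\Omega/(1+s)\in\mathscr H_2$ and $1/((1+s)\Omega)\in\mathscr H_\infty$, and
$$\Omega(s)=\kappa+\int\frac{d\nu(\lambda)}{s+\lambda},\qquad\kappa\ge0,\quad d\nu(\lambda)=\frac{d\mu(\lambda)}{\Omega(\lambda)}.$$

*Proof.* The function $\Phi$ is even, $\Phi/(1+\omega^2)$ is integrable, and $\Phi\ge\epsilon/(1+\omega^2)$ for some $\epsilon>0$. The outer function with modulus $\sqrt\Phi$ therefore exists, can be taken real and positive on $(0,\infty)$, and has the two stated Hardy space properties. In particular $\int d\nu/(1+\lambda)<\infty$.

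Put $f(j\omega)=\Phi_\mu(\omega)/\Omega(-j\omega)$. Since $|f|^2\le\Phi_\mu$, Lemma 2 applies and gives $P_+f=\int d\nu/(s+\lambda)$. If $\sigma=0$, then $\Omega=f$ lies in $\mathscr H_2$, and the claim holds with $\kappa=0$. If $\sigma>0$, then $1/\Omega\in\mathscr H_\infty$, and on the axis
$$\Omega-P_+f=\frac{\sigma^2}{\Omega(-j\omega)}+(f-P_+f).$$
The left side lies in $(1+s)\mathscr H_2$, and so does the complex conjugate of the right side. This space corresponds conformally to the Hardy space $H^2$ of the disc, so both sides equal a constant $\kappa$. As $s\to\infty$ along the real axis, $P_+f\to0$ while $\Omega>0$. Hence $\kappa\ge0$. ∎

**Lemma 4.** Let $\Omega(s)=\kappa+\int d\nu(\lambda)/(s+\lambda)$ be nonzero, where $\kappa\ge0$ and $\nu$ is a positive measure on $(0,\infty)$ with $\int d\nu/(1+\lambda)<\infty$. Let $\eta$ be bounded, nonnegative and non-increasing, and put
$$Z(s)=\int\frac{\eta(\lambda)}{s+\lambda}\,d\nu(\lambda).$$
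Then $\operatorname{Im}(Z/\Omega)\le0$ for $\operatorname{Im}s>0$. If $\nu$ has finite support, $Z/\Omega$ is a stable relaxation system.

*Proof.* Expanding the product and symmetrising gives
$$\operatorname{Im}\big(Z\bar\Omega\big)=\kappa\operatorname{Im}Z+\frac{\operatorname{Im}s}2\iint\frac{\big(\eta(\lambda)-\eta(\lambda')\big)(\lambda-\lambda')}{|s+\lambda|^2\,|s+\lambda'|^2}\,d\nu(\lambda)\,d\nu(\lambda').$$
Both terms are nonpositive when $\operatorname{Im}s>0$. If $\nu$ has finite support, then $Z/\Omega$ is rational and lies between $0$ and $\sup\eta$ on $[0,\infty)$, so (R) applies. ∎

Finally, we quote the result of Glover and McFarlane [14], written for negative feedback.

**Lemma 5.** Let $\alpha=1$, and let $(A_0,B,C,D)$ be a minimal realisation of $G$. Put
$$S=I+D^TD,\qquad\tilde S=I+DD^T,\qquad A_r=A_0-BS^{-1}D^TC.$$
Let $X,Y\succ0$ be the stabilising solutions of
$$
\begin{aligned}
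A_r^TX+XA_r-XBS^{-1}B^TX+C^T\tilde S^{-1}C&=0,\\
A_rY+YA_r^T-YC^T\tilde S^{-1}CY+BS^{-1}B^T&=0.
\end{aligned}
$$
The optimal value of Problem 2 is $\gamma_0^2=1+\lambda_{\max}(XY)$. For $\gamma>\gamma_0$, put $L=S^{-1}(D^TC+B^TX)$ and $E=I-\gamma^{-2}(I+YX)$. Then
$$K(s)=D^T+B^TX\left(E(sI-A_0+BL)+YC^T(C-DL)\right)^{-1}YC^T\tag{19}$$
is internally stabilising and has cost at most $\gamma^2$.
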